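\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\tn}[1]{{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\one}{\mathbf 1}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\clip}{clip}

\title{The Sample Complexity of Sparse Markov plus Independence Models\\ Is Cubic in the Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A $p\times p$ covariance matrix with $d$ nonzero entries per row can be estimated in spectral norm from order $d^2\log p$ samples, and so can one whose inverse has $d$ nonzero entries per row. Janzamin and Anandkumar proposed modeling a covariance matrix as the sum of two such components. They obtained the same sample size under conditions that tie one component to the other. We determine the cost of this model when the components are unrelated. Assuming only sparsity and bounded absolute row sums, we show that the minimax rate is $d^{3/2}\sqrt{\log p/n}$ up to logarithmic factors. Thus order $d^3\epsilon^{-2}\log p$ samples are necessary for accuracy $\epsilon$, and they suffice up to a factor polylogarithmic in $d/\epsilon$. The upper bound needs no incoherence, minimum signal strength or identifiability. The lower bound shows that the sum is polynomially harder than either summand. We also show that the model cannot be enlarged freely. With a second Markov component, or with hidden variables, no sample size polynomial in $d$, $1/\epsilon$ and $\log p$ suffices.
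\end{abstract}

\section{Introduction}

When there are fewer samples than variables, a covariance matrix can be estimated in spectral norm only if it has some structure. Two structures dominate the literature. In an \emph{independence model} the covariance matrix is sparse, and in a \emph{Markov model} its inverse is sparse. Both are well understood. With $p$ variables, $n$ samples and $d$ nonzero entries per row, the minimax rate for each is $d\sqrt{\log p/n}$ \cite{CZ,CLZ}.

Many data sets follow neither model. A Markov field observed through locally correlated noise, for example, has a covariance matrix of the form
\begin{equation}\label{eq:model}
\Sigma=J^{-1}+R,\qquad J\text{ and }R\text{ sparse},
\end{equation}
and typically both $\Sigma$ and $\Sigma^{-1}$ are dense. Janzamin and Anandkumar \cite{JA} proposed \eqref{eq:model} as a common generalization of the two models. They recover $J$ and $R$ from order $d^2\log p$ samples, and they estimate $\Sigma$ in spectral norm at the rate $d\sqrt{\log p/n}$. Their guarantees require mutual incoherence and a strong coupling of the components: $R_{ij}$ is nonzero exactly where $|J_{ij}|$ attains its off-diagonal maximum, and its sign is determined by that of $J_{ij}$. As they point out, the resulting family has no more parameters than a Markov model alone.

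This leaves the basic question about \eqref{eq:model} open: how many samples are needed when $J$ and $R$ have nothing to do with each other? The number of parameters only doubles, which suggests that $d^2\log p$ remains the answer. On the other hand, the decomposition is no longer identifiable, so an analysis cannot proceed by estimating the two parts. One can ignore the decomposition and treat $\Sigma$ as approximately sparse, but the resulting guarantee for accuracy $\epsilon$ asks for $d^{O(\log(1/\epsilon))}\log p$ samples. We show that the answer is $d^3\log p$, up to logarithmic factors.

\subsection*{Summary of Contributions}

First, we construct an estimator with spectral-norm error $d^{3/2}\sqrt{\log p/n}$, up to logarithmic factors, uniformly over all models \eqref{eq:model} in which $J$, $J^{-1}$ and $R$ have bounded absolute row sums (Theorem~\ref{thm:upper}). The two graphs are arbitrary and unknown, and $R$ may be as large as $J^{-1}$ and may cancel parts of it. The main step is a compression lemma. Near a pilot estimate, each block of $\Sigma$ is determined to the required accuracy by roughly a $1/d$ fraction of the relevant rows of $J$.

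Second, we prove that no estimator has error of smaller order than $d^{3/2}\sqrt{\log p/n}$ (Theorem~\ref{thm:lower}). This holds even when the support of $R$ is contained in that of $J$, as it is in \cite{JA}. The rate obtained there is therefore a consequence of the additional conditions, and it cannot be extended to the whole model.

Third, we show that polynomial sample complexity is special to this pair of components. For the sum of two sparse Markov models, the guarantee from approximate sparsity is essentially the best possible (Theorem~\ref{thm:two}). The table summarizes the results for large $p$.

\begin{center}
\begin{tabular}{|l|l|l|}\hline
Model & Samples for accuracy $\epsilon$ & Reference\\ \hline\hline
$R$ & $d^2\epsilon^{-2}\log p$ & \cite{CZ}\\ \hline
$J^{-1}$ & $d^2\epsilon^{-2}\log p$ & \cite{CLZ}\\ \hline
$J^{-1}+R$, coupled and incoherent & at most $d^2\epsilon^{-2}\log p$ & \cite{JA}\\ \hline
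$J^{-1}+R$ & $d^3\epsilon^{-2}\log p$, up to $\mathrm{polylog}(d/\epsilon)$ & Theorems \ref{thm:upper}, \ref{thm:lower}\\ \hline
$J_1^{-1}+J_2^{-1}$ & $d^{\Theta(\log(1/\epsilon))}$, up to $\log p$ & Theorem \ref{thm:two}\\ \hline
\end{tabular}
\end{center}

The estimator of Theorem~\ref{thm:upper} is not computationally efficient. We also give a linear program of size $p^{O(d)}$, which has the same dependence on $n$ and $p$ and a larger power of $d$.

\subsection{Related Works}

\paragraph{Sparse Covariance and Precision Matrices:} Thresholding \cite{BL} and $\ell_1$-penalized likelihood \cite{RWRY} are the standard estimators for the two pure models. The minimax rates are due to Cai and Zhou \cite{CZ} and Cai, Liu and Zhou \cite{CLZ}; see the survey \cite{CRZ}. Our lower bound uses the two-directional scheme of \cite{CZ}, with one unknown bit per row and a random support of bounded column degree. The new ingredients are the construction that gains a factor $\sqrt d$ and the way the mixtures are compared.

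\paragraph{Combined Models:} The closest work is \cite{JA}, which was preceded by the multiresolution models of Choi, Chandrasekaran and Willsky \cite{CCW}. For diagonal $R$, recovery of the Markov graph up to an equivalence class is studied in \cite{KHC,Zahin}. Sparse plus low-rank models \cite{CPW} and general superpositions \cite{GB} are analyzed under conditions that separate the components. Asiaee et al.\ \cite{Asiaee} allow non-identifiable sparse representations of structural equation models with correlated errors, in fixed dimension. None of these works gives a rate for the unrestricted model \eqref{eq:model}.

\paragraph{Entropy Methods:} Our selection step is the minimum-distance method of Yatracos \cite{Yat}. Repeating it on shrinking neighborhoods follows the local entropy approach of Le Cam and Birg\'e \cite{Birge}, in the iterative form of Neykov \cite{Ney}; see \cite{OJN} for constrained covariance estimation in Frobenius norm. We use Maurey's sampling argument \cite{Pis} and a simple version of a lemma of Bilu and Linial \cite{BiL}. The compression lemma borrows the idea of a small fingerprint from Kleitman and Winston \cite{KW}, and chooses it by random sampling as in the theory of $\epsilon$-nets \cite{HW}.

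\section{Preliminaries and Problem Statement}

\paragraph{Notation:} For a matrix $Z$, we write $\|Z\|$ for the spectral norm and $\|Z\|_F$ for the Frobenius norm. The norms $\|Z\|_1=\sum_{ij}|Z_{ij}|$ and $\|Z\|_\infty=\max_{ij}|Z_{ij}|$ are entrywise. We write $\tn Z$ for the largest absolute row or column sum. This norm is submultiplicative, and $\|Z\|\le\tn Z$. The matrix of absolute values is $|Z|$, and $\langle T,Z\rangle=\sum_{ij}T_{ij}Z_{ij}$. A matrix is \emph{$k$-sparse} if each row and each column has at most $k$ nonzero entries, counting the diagonal. The submatrix with rows $U$ and columns $W$ is $Z_{U,W}$, and $\one_U$ is the indicator vector of $U$. Throughout,
\[
\lambda:=\sqrt{\log p/n}.
\]
We fix a number $K\ge2$. The letters $c,C$ denote positive constants that depend only on $K$ and may change from line to line.

\subsection{Markov plus Independence Models}

For an integer $d\ge4$, let $\cF=\cF(p,d,K)$ be the set of positive semidefinite $p\times p$ matrices $\Sigma=J^{-1}+R$, with $J$ and $R$ symmetric, such that
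\begin{itemize}
\item[(A.1)] $J$ is positive definite and $d$-sparse, $\tn J\le K$, and $\tn{J^{-1}}\le K$;
\item[(A.2)] $R$ is $d$-sparse and $\tn R\le K$.
\end{itemize}
Each condition concerns one component only. The bound on $J^{-1}$ corresponds to the constant $K_M$ of \cite{JA}, and a bound on $\tn J$ is part of the parameter space of \cite{CLZ}. As in \cite{JA}, where it is written $-\Sigma_R$, the residual $R$ need not be positive semidefinite. Every $\Sigma\in\cF$ satisfies $\tn\Sigma\le2K$.

\subsection{Problem Statement}

\noindent\textbf{Estimation Problem:} We observe $n$ independent samples from $\mathcal N(0,\Sigma^*)$, where $\Sigma^*\in\cF$, and we know $d$ and $K$. How small can $\|\hS-\Sigma^*\|$ be made, uniformly over $\cF$?

We write $\hS^m$ for the sample covariance matrix $m^{-1}\sum_k x_{(k)}x_{(k)}^T$ of a batch of $m$ samples.

\section{Analysis under Exact Statistics}

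\subsection{Failure of Unique Decomposition}

Take any matching of the nodes, and let $J$ have unit diagonal and entries $1/2$ on the matching. With $R=I-J^{-1}$, conditions (A.1)--(A.2) hold and $\Sigma=I$. Hence $\Sigma$ does not determine even the Markov graph, and the object to estimate is $\Sigma$ itself. In the proofs we fix one arbitrary decomposition $(J,R)$ for each $\Sigma\in\cF$.

\subsection{Guarantees and Main Results}

Although the components are not determined, the difference of two models becomes sparse once denominators are cleared.

\begin{theorem}[Stability]\label{thm:exact}
Let $\Sigma=J^{-1}+R$ and $\Sigma'=J'^{-1}+R'$ belong to $\cF$. Then $J'(\Sigma'-\Sigma)J$ is $D$-sparse, where $D:=3d^3$. Consequently,
\[
\|\Sigma'-\Sigma\|\le 3K^4d^3\,\|\Sigma'-\Sigma\|_\infty .
\]
\end{theorem}
\begin{proof}
We have $M:=J'(\Sigma'-\Sigma)J=J-J'+J'(R'-R)J$, which is $(2d+2d^3)$-sparse. Also $\|M\|_\infty\le K^2\|\Sigma'-\Sigma\|_\infty$ and $\|\Sigma'-\Sigma\|\le K^2\tn M$.
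\end{proof}

The underlying fact is that $J\Sigma=I+JR$ is sparse. It is the matrix analogue of the classical observation that an autoregression observed with noise is an ARMA process \cite{Pag}.

\section{Sample Analysis of the Algorithm}

\subsection{Optimization Program}\label{sec:alg}

A \emph{block} is a pair $b=(U,W)$ of sets of nodes whose sizes $u=|U|$ and $w=|W|$ satisfy $1\le u\le w$. The estimator repeats the following step, each time on a fresh batch of samples.

\paragraph{Selection step:} We are given a candidate set $\cG\subseteq\cF$, a batch of $m$ samples, and a family of blocks. Each block $b$ comes with two objects.
\begin{enumerate}
\item A compact set $\cT_b=-\cT_b$ of test matrices supported on $U\times W$, with $\|T\|_F\le\alpha_b$ and $\|T\|\le\beta_b$. It defines the seminorm $|Z|_b=\max_{T\in\cT_b}\langle T,Z\rangle$.
\item A partition of $\cG$ into at most $p^{h_b}$ cells, each of $|\cdot|_b$-diameter at most $\rho_b$, where $h_b\ge w$.
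\end{enumerate}
Choose a representative of each cell. For each ordered pair $Z,Z'$ of representatives, choose a test attaining $|Z-Z'|_b$, and let $\cT_b^0$ be the set of chosen tests. The step solves
\begin{equation}\label{eq:program}
\text{find }\Sigma\in\cG\quad\text{s.t.}\quad|\langle T,\hS^m-\Sigma\rangle|\le\gamma_b\quad\text{for all }b\text{ and all }T\in\cT_b^0,
\end{equation}
where $\gamma_b=4K(\alpha_b\sqrt{t_b/m}+\beta_bt_b/m)$ and $t_b=10h_b\log p$. If the program is infeasible, it returns an arbitrary element of $\cG$.

The candidate sets are balls in a local Frobenius norm:
\[
\|Z\|_\loc:=\max_{|U|=|W|\ge1}\frac{\|Z_{U,W}\|_F}{\sqrt{|W|}},\qquad
\cB(\Sigma_0,r):=\{\Sigma\in\cF:\|\Sigma-\Sigma_0\|_\loc\le r\}.
\]
Since $\|Z\|_\loc\le\|Z\|$, any ball of radius $4K$ centered in $\cF$ is all of $\cF$. Let $r_*=C_2\sqrt d\,\lambda$. The constants $C_1,C_2\ge1$ are fixed in Appendix~\ref{app:upper}.

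\paragraph{Stage 1:} Start with any $\Sigma_0\in\cF$ and $r=4K$. While $r>r_*$, run the selection step on $\cB(\Sigma_0,r)$ with $m=\lceil C_1d\log p/r^2\rceil$ samples, replace $\Sigma_0$ by its output, and halve $r$. Use all blocks with $u=w$, the partitions of Lemma~\ref{lem:cover1} below, and all tests supported on the block such that
\begin{equation}\label{eq:tests1}
\|T\|_F\le1,\qquad\|T\|\le 8K/(r\sqrt w).
\end{equation}

\paragraph{Stage 2:} Run the selection step once on $\cB(\Sigma_0,r_*)$ with the remaining samples, and return its output $\hS$. Use all blocks, the partitions of Lemma~\ref{lem:cover2} below, and all tests supported on the block such that
\begin{equation}\label{eq:tests2}
\|T\|_\infty\le1,\qquad\|T\|_F\le\sqrt{Du},\qquad\|T\|\le2D\sqrt{u/w}.
\end{equation}

\subsection{Assumptions under Sample Statistics}

For the upper bounds we assume only that
\begin{itemize}
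\item[(A.3)] $d^3\log p\le n\le p$.
\end{itemize}
The first inequality says that $d^{3/2}\lambda\le1$. The second is the high-dimensional regime.

\subsubsection{Example of a Canceled Edge}\label{sec:example}

The following informal calculation explains the exponent $3/2$. Let a node $i$ have about $d$ Markov neighbors, joined to it by edges of weight about $1/d$. Attach another node $v$ to $i$ by an edge of weight $y$, and let $R$ cancel the resulting covariance of $v$ and $i$. To first order, what remains is a covariance $y/d$ between $v$ and each neighbor of $i$. This trace has Euclidean norm $y/\sqrt d$, so an edge at an unknown location stays invisible until $y$ is of order $\sqrt d\,\lambda$. In either pure model it would become visible at order $\lambda$.

The entries of the trace still add up to about $y$. With $d$ canceled edges at each node, the traces add coherently and have spectral norm of order $dy=d^{3/2}\lambda$.

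\subsection{Guarantees and Main Results}

Let $\ell:=\log d\cdot\log(1/\lambda)$. Under (A.3) we have $\ell\ge1$.

\begin{theorem}[Upper Bound]\label{thm:upper}
Assume (A.3). For every $\Sigma^*\in\cF$, the estimator $\hS\in\cF$ of Section~\ref{sec:alg} satisfies, with probability at least $1-p^{-3}$,
\[
\|\hS-\Sigma^*\|\le C\,d^{3/2}\sqrt{\frac{\log p}{n}}\;\cdot\;\log d\,\sqrt{\min\{\ell,d\}} .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}.\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $p\ge d^4$ and $n\ge1$. For every estimator $\hS$ there is $\Sigma^*\in\cF$ such that, with probability at least $1/4$,
\[
\|\hS-\Sigma^*\|\ge c\,\min\Bigl\{1,\ d^{3/2}\sqrt{\frac{\log p}{n}}\Bigr\}.
\]
One may take $J^*$ diagonally dominant, $R^*$ with zero diagonal and support inside that of $J^*$, and $\|\Sigma^*-I\|\le1/4$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}.\end{proof}

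Solving the two bounds for $n$ gives the sample complexity.

\begin{corollary}
Let $p\ge d^4$ and $0<\epsilon\le c$. Spectral accuracy $\epsilon$ with probability $0.9$, uniformly over $\cF$, requires $c\,d^3\epsilon^{-2}\log p$ samples. It is attained with
$\lceil C\,d^3\epsilon^{-2}\log p\cdot\log^3d\cdot\log(d/\epsilon)\rceil$
samples, whenever this number is at most $p$.
\end{corollary}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item \textbf{Bounded degree:} For fixed $d$ the two theorems match up to a constant, and the rate is $\sqrt{\log p/n}$.
\item \textbf{Precision matrix:} If $\Sigma^*\succeq I/K$ and $\|\hS-\Sigma^*\|\le1/(2K)$, then $\|\hS^{-1}-{\Sigma^*}^{-1}\|\le2K^2\|\hS-\Sigma^*\|$. The dense precision matrix is thus estimated at the same rate.
\item \textbf{Positive semidefinite residuals:} In the proof of Theorem~\ref{thm:lower}, adding independent $\mathcal N(0,I/8)$ noise makes $R^*$ positive semidefinite and keeps the model in $\cF$. It cannot help the estimator. So the rate is the same when $R^*$ is required to be the covariance of an actual noise vector.
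\end{enumerate}

\section{Discussions and Extension}

\subsection{A Linear Program for Fixed Degree}

Let $\cA$ be the set of vectors $a\in\mathbb R^p$ that have at most $d$ nonzero entries, all integer multiples of $\lambda/d$, and satisfy $\|a\|_1\le K$. Under (A.3), $|\cA|\le p^{Cd}$. Rounding the entries of $J$ toward zero gives a symmetric $d$-sparse matrix $\tilde J$ with
\begin{equation}\label{eq:round}
\text{all rows of }\tilde J\text{ in }\cA,\qquad\tn{\tilde J-J}\le\lambda .
\end{equation}

For $a\in\cA$, obtain $\psi(a)$ from $\hS^na$ by setting to zero the entries of magnitude at most $C_3\lambda$. Keep $a$ if $\psi(a)$ has at most $d^2+1$ nonzero entries. For each node $i$, minimize $\|e_i-\sum_a z_aa\|_1$ subject to $\sum_a|z_a|\le K$, where the sums run over the kept vectors. Let $\sum_az_a\psi(a)$ be column $i$ of a matrix $\Psi$. Return a symmetric matrix $\hS_{\rm LP}$ that minimizes the largest absolute column sum of $\hS_{\rm LP}-\Psi$. All these steps are linear programs of size $p^{O(d)}$.

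\begin{proposition}\label{prop:lp}
Assume (A.3), and let $C_3$ be a sufficiently large constant. For every $\Sigma^*\in\cF$, with probability at least $1-p^{-3}$, we have $\|\hS_{\rm LP}-\Sigma^*\|\le Cd^3\lambda$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:ext}.\end{proof}

\subsection{Two Markov Components and Hidden Variables}

Let $\cF_2$ be the set of matrices $J_1^{-1}+J_2^{-1}$ in which both $J_1$ and $J_2$ satisfy (A.1). It has as many parameters as $\cF$, but it behaves very differently.

\begin{theorem}[Two Markov Components]\label{thm:two}
Let $d\ge9$.
\begin{itemize}
\item[a)] If $p\ge Cd^4n^2$, then for every estimator there is $\Sigma^*\in\cF_2$ such that $\|\hS-\Sigma^*\|\ge c\,n^{-C/\log d}$ with probability at least $1/4$.
\item[b)] If $n\ge\log p$, then soft thresholding of $\hS^n$ has error at most $C\lambda^{c/\log d}$ with probability at least $1-p^{-3}$, for every $\Sigma^*\in\cF_2$.
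\end{itemize}
\end{theorem}
\begin{proof} See Appendix~\ref{app:ext}.\end{proof}

Part b) is the usual approximate-sparsity bound \cite{BL}. Part a) shows that accuracy $\epsilon\le c$ requires $d^{\,c\log(1/\epsilon)}$ samples, already when $\log p=O(\log(dn))$.

Janzamin and Anandkumar leave open the incorporation of latent variables. Part a) limits what such an extension can achieve. If $X_k\sim\mathcal N(0,J_k^{-1})$ are independent, then $(X_1,X_1+X_2)$ has precision matrix
\[
\begin{pmatrix}J_1+J_2&-J_2\\-J_2&J_2\end{pmatrix},
\]
which satisfies (A.1) with parameters $3d$ and $3K$. Every member of $\cF_2$ is therefore a sparse Markov model with half of its nodes hidden. Sparsity and norm bounds alone cannot give polynomial sample complexity for such models.

\section{Proof Outline}

We outline the proof of Theorem~\ref{thm:upper}. Multiplying by $J$ or $J^{-1}$ changes any permutation-invariant norm by at most a factor $K$. We may therefore pass freely between a difference of models and the $D$-sparse matrix of Theorem~\ref{thm:exact}.

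Consider a $w\times w$ block of that matrix. Its sign pattern is a test of Frobenius norm at most $\sqrt{Dw}$. If the relevant tests range over $p^{h}$ possibilities, the sampling error is about $\lambda\sqrt{Dwh}$. This corresponds to a spectral error of about $\lambda\sqrt{Dh/w}$. The problem is thus to determine how many parameters per row, $h/w$, are really needed.

The first covering lemma shows that the natural count, $d$ per row, is valid locally. This is not immediate, because a block of $J^{-1}$ depends on all of $J$.

\begin{lemma}[Local Covering]\label{lem:cover1}
Let $\Sigma_0\in\cF$, $r\ge1/p$ and $|U|=|W|=w$. Then $\cB(\Sigma_0,r)$ has a partition into at most $p^{Cdw}$ cells such that $\|(\Sigma'-\Sigma)_{U,W}\|_F\le r\sqrt w/16$ for any $\Sigma,\Sigma'$ in the same cell.
\end{lemma}

This drives Stage 1. By itself it gives a spectral error of about $d^2\lambda$, or $d^4\log p$ samples. The second lemma reduces the count to a constant per row.

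\begin{lemma}[Compression]\label{lem:cover2}
Assume (A.3). Let $\Sigma_0\in\cF$ and let $(U,W)$ be a block. Then $\cB(\Sigma_0,r_*)$ has a partition into at most $p^{Cw}$ cells such that $\|(\Sigma'-\Sigma)_{U,W}\|_1\le Cd^{3/2}\lambda\sqrt{\ell uw}$ for any $\Sigma,\Sigma'$ in the same cell.
\end{lemma}

To see why, write $J(\Sigma-\Sigma_0)=I+JR-J\Sigma_0$. The large entries of this matrix have small total mass, because $\Sigma$ is close to $\Sigma_0$. So do the small entries in the support of $I+JR$, because there are only about $d^2$ per row. What remains in row $i$ is a function of row $i$ of $J$ alone.

The symmetry of $\Sigma-\Sigma_0$ then forces every pair of rows of $J$ to satisfy a compatibility relation approximately. A sparse vector compatible with a random $1/d$ fraction of the rows is nearly compatible with all of them. Two models that share such a sample therefore have mutually compatible rows, and this implies that they are close.

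\section{Conclusion}

The sum of a sparse Markov model and a sparse independence model can be learned without identifying its parts. Its sample complexity in spectral norm is cubic in the degree, up to logarithmic factors, whereas that of each part is quadratic. With two Markov parts it is superpolynomial. We do not know whether the logarithmic factors in Theorem~\ref{thm:upper} are necessary, or whether an efficient algorithm attains the cubic bound. It is also open whether the exponent changes when the bounds on row sums are replaced by bounds on eigenvalues.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We use the standard bound for Gaussian quadratic forms \cite[Example 2.12]{BLM}. If $\|\Sigma^*\|\le2K$ and $T$ is fixed, then
\begin{equation}\label{eq:conc}
\mathbb P\Bigl[\,|\langle T,\hS^m-\Sigma^*\rangle|>4K\bigl(\|T\|_F\sqrt{t/m}+\|T\|\,t/m\bigr)\Bigr]\le2e^{-t}.
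\end{equation}
Lemmas \ref{lem:cover1} and \ref{lem:cover2} are proved in Appendix~\ref{app:cover}, and Lemmas \ref{lem:birk}--\ref{lem:decode} are in Appendix~\ref{app:aux}.

\subsection{The Selection Step}

Condition on the earlier batches, and suppose that $\Sigma^*\in\cG$. We claim that, with probability at least $1-p^{-4}$, the output $\Sigma$ of \eqref{eq:program} satisfies
\begin{equation}\label{eq:select}
|\Sigma-\Sigma^*|_b\le4\rho_b+2\gamma_b\qquad\text{for all }b.
\end{equation}
There are at most $p^{2w}$ blocks with $|W|=w$, and $|\cT_b^0|\le p^{2h_b}$. By \eqref{eq:conc} and $h_b\ge w$, the matrix $\Sigma^*$ is feasible except with probability at most $2\sum_{w\ge1}p^{-6w}\le p^{-4}$.

Suppose that it is feasible. Let $Z,Z^*$ represent the cells of $\Sigma,\Sigma^*$, and let $T$ be their chosen test. Then
\[
|\Sigma-\Sigma^*|_b\le2\rho_b+\langle T,Z-Z^*\rangle\le4\rho_b+\langle T,\Sigma-\Sigma^*\rangle\le4\rho_b+2\gamma_b .
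\]
The algorithm has at most $n\le p$ steps, so the total failure probability is at most $p^{-3}$. We assume from now on that no step fails.

\subsection{Stage 1}

Suppose that $\Sigma^*\in\cB(\Sigma_0,r)$, as holds initially. Lemma~\ref{lem:cover1} applies because $r>r_*\ge\lambda\ge1/p$. It gives $\rho_b=r\sqrt w/16$ and $h_b=Cdw$. For the tests \eqref{eq:tests1},
\[
2\gamma_b\le C\Bigl(\sqrt{\frac{dw\log p}{m}}+\frac{d\sqrt w\log p}{rm}\Bigr)\le\frac{r\sqrt w}{4},
\]
once $C_1\ge16K^2$ is large enough. By \eqref{eq:select}, the error $\Delta$ of the output satisfies $|\Delta|_b\le r\sqrt w/2$.

If $\|\Delta_{U,W}\|_F>r\sqrt w/2$, then $T=\Delta_{U,W}/\|\Delta_{U,W}\|_F$ satisfies \eqref{eq:tests1}, because $\|\Delta\|\le4K$. This contradicts the bound on $|\Delta|_b$. Hence $\|\Delta\|_\loc\le r/2$, and the induction continues.

The radii decrease geometrically, so Stage 1 uses at most $\frac83C_1d\log p/r_*^2=\frac83C_1n/C_2^2$ samples. This is at most $n/2$ for $C_2=3\sqrt{C_1}$. At the end of the stage, $\Sigma^*\in\cB(\Sigma_0,r_*)$.

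\subsection{Stage 2}

For the tests \eqref{eq:tests2} we have $|Z|_b\le\|Z_{U,W}\|_1$. Lemma~\ref{lem:cover2} therefore gives $\rho_b=Cd^{3/2}\lambda\sqrt{\ell uw}$ and $h_b=Cw$. Since $m\ge n/2$ and $d^{3/2}\lambda\le1$,
\[
\gamma_b\le C(\sqrt D\lambda+D\lambda^2)\sqrt{uw}\le Cd^{3/2}\lambda\sqrt{uw}.
\]
Let $N_{u,w}(Z)$ be the maximum of $|Z|_b$ over blocks of sizes $u,w$. It is invariant in the sense of Lemma~\ref{lem:birk}. Put $M=\widehat J(\hS-\Sigma^*)J^*$, where $\widehat J$ and $J^*$ are the Markov components of $\hS$ and $\Sigma^*$. By \eqref{eq:select} and Lemma~\ref{lem:birk},
\begin{equation}\label{eq:N}
N_{u,w}(M),\ N_{u,w}(M^T)\le Cd^{3/2}\lambda\sqrt{\ell uw}.
\end{equation}

Let $\Gamma$ be the maximum of $\|M_{U,W}\|_1/\sqrt{|U||W|}$ over nonempty $U,W$, and take a maximizing pair. After transposing $M$ if necessary, $u\le w$. By Theorem~\ref{thm:exact}, $M_{U,W}$ has at most $Du$ nonzero entries. So the set $W'$ of its columns with more than $4Du/w$ nonzero entries has size at most $w/4$. By the definition of $\Gamma$, $\|M_{U,W'}\|_1\le\Gamma\sqrt{uw}/2$.

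Let $T$ be the sign pattern of $M$ on $U\times(W\setminus W')$. Its absolute row sums are at most $D$, and its absolute column sums are at most $4Du/w$. The spectral norm is at most the geometric mean of these two bounds, so $T$ satisfies \eqref{eq:tests2}. Since $\langle T,M\rangle\ge\Gamma\sqrt{uw}/2$, inequality \eqref{eq:N} yields $\Gamma\le Cd^{3/2}\lambda\sqrt\ell$.

There is a second bound on $\Gamma$. Both $\hS$ and $\Sigma^*$ lie in $\cB(\Sigma_0,r_*)$, so $\|M\|_\loc\le2K^2r_*$ by Lemma~\ref{lem:birk}. Thus $\|M_{U,W}\|_1\le\sqrt{Du}\,\|M_{U,W}\|_F\le2K^2r_*\sqrt{Duw}$, which gives $\Gamma\le Cd^2\lambda$.

Finally, $\|\hS-\Sigma^*\|\le K^2\|M\|\le C\,\Gamma\log d$ by Lemma~\ref{lem:blocks}. \qed

\section{Proofs of the Covering Lemmas}\label{app:cover}

For $\Sigma=J^{-1}+R\in\cB(\Sigma_0,r)$, define
\begin{equation}\label{eq:V}
V:=J(\Sigma-\Sigma_0)=I+JR-J\Sigma_0 .
\end{equation}
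Lemma~\ref{lem:birk} gives $\|V\|_\loc\le Kr$.

\subsection{Proof of Lemma \ref{lem:cover1}}

By Lemma~\ref{lem:birk}, $J^{-1}=K\,\mathbb E P$ for a random signed permutation matrix $P$. The random matrix $(KPV)_{U,W}$ has mean $(\Sigma-\Sigma_0)_{U,W}$ and Frobenius norm at most $K^2r\sqrt w$. The average of $k=\lceil(64K^2)^2\rceil$ independent copies has mean squared error at most $K^4r^2w/k$. Some realization of the average is therefore within $r\sqrt w/64$ of the mean.

By \eqref{eq:V}, $V_{ij}=I_{ij}+\langle Je_i,(R-\Sigma_0)e_j\rangle$. Each copy is thus determined by $w$ signed row indices, the corresponding $w$ rows of $J$, and the $w$ columns of $R$ indexed by $W$. These contain at most $2dw$ nonzero numbers. Round them toward zero to multiples of $\eta=1/(256K^2p^2)$. Each entry of $V$ that is used changes by at most $4K\eta$, so each copy changes by at most $4K^2\eta w\le r\sqrt w/64$ in Frobenius norm.

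There are at most $[(2p)^w(p(2K/\eta+1))^{2dw}]^k\le p^{Cdw}$ rounded averages, and $(\Sigma-\Sigma_0)_{U,W}$ is within $r\sqrt w/32$ of one of them. Grouping the models by this average proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:cover2}}

Put
\[
\rho=d^{3/2}\lambda\sqrt{\ell uw},\qquad\delta=\lambda\sqrt{\frac{w}{d\ell u}},\qquad\text{so that}\qquad\frac{d\lambda^2w}{\delta}=\delta d^2\ell u=\rho .
\]
Let $L(Z)$ be the largest value of $\|Z_{A,B}\|_1$ over all $u\times w$ and all $w\times u$ submatrices. This norm is invariant in the sense of Lemma~\ref{lem:birk}. It satisfies $L(Z^T)=L(|Z|)=L(Z)$ and $L(Z)\le u\tn Z$. Note also that $\lambda u\le\rho$.

Apply Lemma~\ref{lem:decay} to the Markov component of $\Sigma_0$ with $t=\lceil C\log(1/\lambda)\rceil$, and add back the residual component. This gives a symmetric $D_0$-sparse matrix $\tilde\Sigma_0$ with
\[
\tn{\tilde\Sigma_0-\Sigma_0}\le\lambda,\qquad\tn{\tilde\Sigma_0}\le2K,\qquad\log D_0\le C\ell .
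\]
Let $\clip$ denote entrywise projection onto $[-\delta,\delta]$. For vectors $a,a'$ define
\[
\tau(a)=\clip(-\tilde\Sigma_0a),\qquad\omega(a,a')=\langle\tau(a),a'\rangle-\langle a,\tau(a')\rangle .
\]
These functions do not depend on the candidate $\Sigma$. On $\cA\times\cA$ we have $|\omega|\le2K\delta$.

\paragraph{Step 1: Removing the residual.} Let $\Sigma\in\cB(\Sigma_0,r_*)$, and let $a_1,\dots,a_p\in\cA$ be the rows of the matrix $\tilde J$ in \eqref{eq:round}. Let $F=\clip(-\tilde J\tilde\Sigma_0)$, whose $i$th row is $\tau(a_i)$. We claim that
\begin{equation}\label{eq:VF}
L(V-F)\le C\rho .
\end{equation}
We bound three differences.
\begin{itemize}
\item Since $|z-\clip z|\le z^2/\delta$, we have $L(V-\clip V)\le w\|V\|_\loc^2/\delta\le K^2r_*^2w/\delta\le C\rho$.
\item By \eqref{eq:V}, the matrix $\clip V-\clip(-J\Sigma_0)$ vanishes outside the support of $I+JR$. It is $(d^2+1)$-sparse with entries of magnitude at most $2\delta$, so its $L$-norm is at most $4\delta d^2u\le4\rho$.
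\item Clipping is $1$-Lipschitz, so $L(\clip(-J\Sigma_0)-F)\le u\tn{J\Sigma_0-\tilde J\tilde\Sigma_0}\le3K\lambda u$.
\end{itemize}
Their sum gives \eqref{eq:VF}.

\paragraph{Step 2: Compatibility of rows.} Let $\Sigma'$ be another member of the ball, and mark its associated objects by primes. Define
\[
\Omega(\Sigma',\Sigma)=F'\tilde J-\tilde J'F^T,\qquad\text{so that}\qquad\Omega(\Sigma',\Sigma)_{ij}=\omega(a_i',a_j).
\]
Since $J$ and $\Sigma-\Sigma_0$ are symmetric, $J'(\Sigma'-\Sigma)J=V'J-J'V^T$. Subtracting $\Omega(\Sigma',\Sigma)$ leaves
\[
(V'-F')J-J'(V-F)^T+F'(J-\tilde J)-(J'-\tilde J')F^T .
\]
The first two terms have $L$-norm at most $C\rho$, by \eqref{eq:VF} and Lemma~\ref{lem:birk}. The last two have $L$-norm at most $2K^2\lambda u$, because $\tn F,\tn{F'}\le2K^2$. Hence
\begin{equation}\label{eq:Om}
L\bigl(J'(\Sigma'-\Sigma)J-\Omega(\Sigma',\Sigma)\bigr)\le C\rho .
\end{equation}

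Associate with $\Sigma$ the weights $x=|J^{-1}|\one_U$ and $y=|J^{-1}|\one_W$. They satisfy $\|x\|_1\le Ku$, $\|y\|_1\le Kw$ and $\|y\|_\infty\le K$. For any matrix $Z$, Lemma~\ref{lem:birk} gives
\[
\|(J'^{-1}ZJ^{-1})_{U,W}\|_1\le x'^T|Z|y\le L\bigl(|J'^{-1}|\,|Z|\,|J^{-1}|\bigr)\le K^2L(Z).
\]
Combining this with \eqref{eq:Om}, first for a general pair and then for $\Sigma'=\Sigma$, we obtain
\begin{align}
\|(\Sigma'-\Sigma)_{U,W}\|_1&\le\sum_{i,j}x_i'y_j|\omega(a_i',a_j)|+C\rho,\label{eq:cross}\\
\sum_{i,j}x_iy_j|\omega(a_i,a_j)|&\le C\rho .\label{eq:self}
\end{align}

\paragraph{Step 3: The fingerprint.} Fix $\Sigma$. We apply Lemma~\ref{lem:sample} with
\[
q_j=\frac{y_j}{Kd},\qquad f_j(a)=\min\Bigl\{1,\frac{|\omega(a,a_j)|}{2K\delta}\Bigr\},
\]
and with the multiples of $\lambda/d$ in $[-K,K]$ as the alphabet. We have $f_j(0)=0$. The function $f_j$ depends only on the coordinates in the support of column $j$ of $|\tilde\Sigma_0|\,|\tilde J|$, and this matrix is $dD_0$-sparse. The lemma therefore applies with $B=\max\{dD_0,\,2Kd/\lambda+1\}$, and $\log B\le C\ell$.

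We obtain a random set $S$ with $\mathbb P[j\in S]\le2q_j$. Multiplying the conclusion of the lemma by $2K^2d\delta$ shows that every realization satisfies
\begin{equation}\label{eq:unif}
\sum_jy_j|\omega(a,a_j)|\le2Kd\sum_{j\in S}|\omega(a,a_j)|+C\delta d^2\ell\qquad\text{for all }a\in\cA .
\end{equation}
By Markov's inequality, there is a realization in which both $|S|$ and $\sum_ix_i\sum_{j\in S}|\omega(a_i,a_j)|$ are at most three times their means. By \eqref{eq:self}, it satisfies
\begin{equation}\label{eq:finger}
|S|\le6w/d,\qquad d\sum_ix_i\sum_{j\in S}|\omega(a_i,a_j)|\le C\rho .
\end{equation}
Fix such a set $S$, and call the list $(a_j)_{j\in S}$ the \emph{fingerprint} of $\Sigma$. There are at most $(|\cA|+1)^{6w/d}\le p^{Cw}$ fingerprints. We partition the ball accordingly.

\paragraph{Step 4: Diameter of a cell.} Let $\Sigma$ and $\Sigma'$ have the same fingerprint. Apply \eqref{eq:unif} for $\Sigma$ at $a=a_i'$, multiply by $x_i'$, and sum over $i$. Since the lists $(a_j)_{j\in S}$ and $(a_j')_{j\in S'}$ coincide,
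\[
\sum_{i,j}x_i'y_j|\omega(a_i',a_j)|\le2Kd\sum_ix_i'\sum_{j\in S'}|\omega(a_i',a_j')|+C\delta d^2\ell u\le C\rho .
\]
The last inequality uses \eqref{eq:finger} for $\Sigma'$. Now \eqref{eq:cross} completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{Construction}

Let $s=\lfloor(d-1)/3\rfloor\ge d/6$ and $N=\lfloor p/3\rfloor$. Take three disjoint sets of $N$ nodes, called \emph{probes}, \emph{relays} and \emph{sensors}. Any remaining nodes are isolated. Let $A$ be $1/(8s)$ times the adjacency matrix of a fixed $s$-regular bipartite graph between relays and sensors.

A \emph{configuration} $\pi$ links each probe $v$ to an ordered list $\pi(v,1),\dots,\pi(v,s)$ of distinct relays, using no relay more than $2s$ times in total. Given $\pi$ and signs $\sigma(v,t)\in\{\pm1\}$, set
\[
Y=y\sum_{v,t}\sigma(v,t)\bigl(e_ve_{\pi(v,t)}^T+e_{\pi(v,t)}e_v^T\bigr),\qquad J=I-A-Y,\qquad R=-Y .
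\]
Here $y=c_0\min\{\sqrt s\lambda,1/s\}$, and $c_0\le1/16$ is a small absolute constant. The constants $C$ in this appendix are absolute and do not depend on $c_0$.

Both $J$ and $R$ are $d$-sparse, and $\tn{A+Y}\le1/4$. The Neumann series gives $\tn{J^{-1}}\le4/3$ and $\tn{\Sigma-I}\le1/8+1/12<1/4$. Hence $\Sigma\in\cF$ and $\tn{\Sigma^{-1}}\le4/3$. The entries of $A+Y$ have magnitude at most $1/(8s)$, and $J^{-1}-I=J^{-1}(A+Y)$. Therefore
\begin{equation}\label{eq:col}
\|(J^{-1}-I)e_i\|_2\le s^{-1/2}\qquad\text{for all }i .
\end{equation}
These bounds remain true if a link is deleted.

Draw $\pi$ uniformly. Independently draw uniform signs $\xi_v$ for the probes, and put $\sigma(v,t)=\xi_v$. Let $\phi$ be the unit vector that is constant and positive on the sensors and zero elsewhere. Changing $\xi_v$ conjugates $J$ by the sign change of coordinate $v$. When all signs are positive, every term of the Neumann series is nonnegative. Keeping only the term $|Y|A$, and using $R\phi=0$, we get
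\[
\xi_v(\Sigma\phi)_v\ge(|Y|A\phi)_v=\frac{sy}{8\sqrt N}.
\]
Since $sy\ge c\min\{1,d^{3/2}\lambda\}$, Lemma~\ref{lem:decode} reduces the theorem to the following claim: the laws of the data given $\xi_v=1$ and given $\xi_v=-1$ are within total variation distance $1/4$.

\subsection{Changing the Sign of One Link}

We change the $s$ signs at $v$ one at a time. Fix a link $(v,t)$, all the other signs, and all the other entries of $\pi$. Conditionally, the relay $i=\pi(v,t)$ is uniform on a set of size at least $N-N/2-s\ge N/4$.

Let $J$, $G=J^{-1}$ and $\Sigma$ now refer to the model with this link deleted, and let $P_0$ be the density of $n$ samples from it. Let $\Sigma+\Delta_i^\sigma$ and $P_i^\sigma$ refer to the model in which the link has relay $i$ and sign $\sigma$. The link contributes $Y_i=yEXE^T$ to $Y$, where
\[
E=[\sigma e_i,\ e_v],\qquad X=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
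\]
With $G_i=(J-Y_i)^{-1}$ we have $\Delta_i^\sigma=G_iY_iG-Y_i=(G_i-I)Y_iG+Y_i(G-I)$. So \eqref{eq:col} gives
\begin{equation}\label{eq:frob}
\|\Delta_i^\sigma\|_F\le5y/\sqrt s .
\end{equation}
The Woodbury identity gives a second expression:
\[
\Delta_i^\sigma=yZ\Lambda Z^T,\qquad Z=[GE,\ E],\qquad\Lambda=\mathrm{diag}\bigl(X(I-yE^TGEX)^{-1},\,-X\bigr).
\]

Take a second pair $(i',\sigma')$, with matrices $Z',\Lambda'$, and put $H=Z^T\Sigma^{-1}Z'$. All the covariance matrices have eigenvalues in $[3/4,5/4]$, so the following Gaussian integral converges:
\[
\Phi_{ii'}^{\sigma\sigma'}:=\int\frac{P_i^\sigma P_{i'}^{\sigma'}}{P_0}
=\det\bigl(I-\Sigma^{-1}\Delta_i^\sigma\Sigma^{-1}\Delta_{i'}^{\sigma'}\bigr)^{-n/2}
=\det\bigl(I_4-y^2\Lambda H\Lambda'H^T\bigr)^{-n/2}.
\]
By \eqref{eq:frob}, the product in the first determinant has nuclear norm at most $Cy^2/s$. For small $c_0$ it follows that $\log\Phi_{ii'}^{\sigma\sigma'}\le Cny^2/s\le\frac18\log p$.

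We use the second determinant to control the dependence on $\sigma$. Let
\[
Q=|G|+(I+|G|)\,|\Sigma^{-1}|\,(I+|G|),\qquad\text{so that }\tn Q\le C .
\]
Changing $\sigma$ affects $\Lambda$ only through the entry $\sigma G_{iv}$ of $E^TGE$. It affects $H$ only by negating two rows, whose entries are bounded in magnitude by $Q_{ii'}$ or $Q_{iv}$. The $4\times4$ matrices $\Lambda,\Lambda',H$ are bounded by absolute constants, and $y\le c_0$. Hence $\log\Phi_{ii'}^{\sigma\sigma'}$ changes by at most $Cny^2(Q_{iv}+Q_{ii'})$, and
\[
|\Phi_{ii'}^{+\sigma'}-\Phi_{ii'}^{-\sigma'}|\le Cp^{1/8}ny^2(Q_{iv}+Q_{ii'}).
\]

Let $\bar P^\sigma=\mathbb E_iP_i^\sigma$. We have $\mathbb E_iQ_{ij}\le C/N$ for every $j$, and $ny^2\le c_0^2s\log p$. With $i,i'$ independent, the Cauchy--Schwarz inequality gives
\[
\Bigl(\int|\bar P^+-\bar P^-|\Bigr)^2\le\int\frac{(\bar P^+-\bar P^-)^2}{P_0}
=\mathbb E_{i,i'}\sum_{\sigma,\sigma'}\sigma\sigma'\Phi_{ii'}^{\sigma\sigma'}\le Cc_0^2\,s\,p^{-7/8}\log p .
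\]
Total variation distance is convex, so the bound persists when we average over the variables that were fixed. Sum over the $s\le p^{1/4}$ links of $v$. The distance in the claim is at most
\[
Cc_0\,s^{3/2}p^{-7/16}\sqrt{\log p}\le Cc_0\,p^{-1/16}\sqrt{\log p}\le1/4
\]
for small $c_0$. \qed

\section{Auxiliary Lemmas}\label{app:aux}

\subsection{Norm Inequalities}

Call a seminorm $N$ on matrices \emph{invariant} if $N(PZP')=N(Z)$ for all signed permutation matrices $P,P'$.

\begin{lemma}\label{lem:birk}
If $\tn A\le K$, then $A/K$ is a convex combination of signed permutation matrices. Consequently $N(AZ)\le KN(Z)$ and $N(ZA)\le KN(Z)$ for every invariant seminorm $N$.
\end{lemma}
\begin{proof}
The doubly substochastic matrix $|A|/K$ is dominated entrywise by a doubly stochastic matrix $S$. By the Birkhoff--von Neumann theorem, $S$ is the mean of a random permutation matrix. Give each of its nonzero entries $(i,j)$ an independent sign with mean $A_{ij}/(KS_{ij})$. The result has mean $A/K$. The inequalities follow by convexity.
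\end{proof}

The next lemma is a version of one in \cite{BiL}.

\begin{lemma}\label{lem:blocks}
If $M$ is $D$-sparse and $\|M_{U,W}\|_1\le\Gamma\sqrt{|U||W|}$ for all $U,W$, then $\|M\|\le C\,\Gamma\log(2D)$.
\end{lemma}
\begin{proof}
For unit vectors $x,y$, let $U_k=\{i:2^{-k-1}<|x_i|\le2^{-k}\}$, and define $W_l$ from $y$ in the same way. Then $\sum_k4^{-k}|U_k|\le4$, and likewise for $W_l$. In $\sum_{ij}|M_{ij}x_iy_j|$, the pairs of levels with $|k-l|\le\log_2D+1$ contribute at most
\[
\Gamma\sum_{|k-l|\le\log_2D+1}2^{-k-l}\sqrt{|U_k||W_l|}\le4\Gamma(2\log_2D+3).
\]
For the other pairs, $|x_iy_j|\le(x_i^2+y_j^2)/D$. Since $\|M\|_\infty\le\Gamma$ and $M$ is $D$-sparse, they contribute at most $2\Gamma$.
\end{proof}

The next lemma is an $\ell_1$ form of the classical decay of inverses of sparse matrices \cite{DMS}.

\begin{lemma}\label{lem:decay}
Let $J$ satisfy (A.1), and let $t\ge0$ be an integer. Let $G_t$ retain the entries of $J^{-1}$ at distance at most $t$ in the graph of $J$. Then $G_t$ is symmetric and $d^t$-sparse, and $\tn{J^{-1}-G_t}\le K(1-K^{-2})^{\lfloor t/2\rfloor}$.
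\end{lemma}
\begin{proof}
Only the last claim needs proof. Let $z$ be the part of $J^{-1}e_i$ at distance greater than $t$ from $i$, and let $m_t=\|z\|_1$. The vector $Jz=e_i-J(J^{-1}e_i-z)$ vanishes beyond distance $t+1$. Its remaining entries involve only the entries of $z$ at distances $t+1$ and $t+2$. Thus $m_t\le K\|Jz\|_1\le K^2(m_t-m_{t+2})$, that is, $m_{t+2}\le(1-K^{-2})m_t$. Finally, $m_0,m_1\le K$.
\end{proof}

\subsection{Sampling Local Functions}

A direct union bound would give the next lemma with $\log(pB)$ in place of $\log B$. Locality removes the dependence on $p$. We write $\|a\|_0$ for the number of nonzero entries of $a$.

\begin{lemma}\label{lem:sample}
Let $B\ge2$, and let $\mathcal Z$ be an alphabet of size at most $B$ containing $0$. Let $f_1,\dots,f_p:\mathcal Z^p\to[0,1]$ satisfy $f_j(0)=0$. Suppose that $f_j$ depends only on a set $N_j$ of at most $B$ coordinates, and that each coordinate belongs to at most $B$ of these sets. Let $q_j\in[0,1]$. Then there is a random set $S$, with $\mathbb P[j\in S]\le2q_j$, every realization of which satisfies
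\[
\sum_jq_jf_j(a)\le2\sum_{j\in S}f_j(a)+22\|a\|_0\log B\qquad\text{for all }a\in\mathcal Z^p .
\]
\end{lemma}
\begin{proof}
At most $B\|a\|_0$ of the functions are nonzero at $a$. The indices with $q_j<1/B$ therefore contribute at most $\|a\|_0\le2\|a\|_0\log B$ to the left side. Discard them. It remains to prove the inequality for the other indices, with $20$ in place of $22$.

Join two coordinates if they lie in a common $N_j$. This graph has degree at most $B^2$. Each $N_j$ meets at most one connected component of the support of $a$, so both sides of the inequality are additive over these components. It suffices to treat nonzero $a$ with connected support.

Form $S_0$ by including each $j$ independently with probability $q_j$. For such an $a$, put $k=\|a\|_0$, $\mu=\sum_jq_jf_j(a)$ and $X=\sum_{j\in S_0}f_j(a)$. Call $a$ \emph{bad} if $\mu>2X+20k\log B$. Since $e^{-f}\le1-f/2$ on $[0,1]$, we have $\mathbb Ee^{-X}\le e^{-\mu/2}$. By Markov's inequality, $a$ is bad with probability at most $B^{-10k}$.

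Obtain $S$ from $S_0$ by adding every undiscarded $j$ for which $N_j$ meets the support of a bad $a$. For bad $a$ we now have $\sum_{j\in S}f_j(a)\ge\mu$, so the inequality holds in all cases.

A connected set of size $k$ is traversed by a walk of length $2(k-1)$ from any of its points. Hence at most $B\cdot B^{4(k-1)}\cdot B^k\le B^{5k}$ vectors have a connected support of size $k$ that meets $N_j$. The index $j$ is thus added with probability at most $\sum_{k\ge1}B^{-5k}\le1/B\le q_j$.
\end{proof}

\subsection{Reduction to Testing}

The following is a form of Assouad's argument.

\begin{lemma}\label{lem:decode}
Let $\Sigma$ be random, and let uniform bits $\xi_v$ be attached to $N$ of the nodes. Let $\phi$ be a fixed unit vector and $\vartheta$ a fixed number. Suppose that $(\Sigma\phi)_v\ge\vartheta+\mu/\sqrt N$ for one value of $\xi_v$, and $(\Sigma\phi)_v\le\vartheta-\mu/\sqrt N$ for the other. Suppose also that, for each $v$, the laws of the data given the two values of $\xi_v$ are within total variation distance $1/4$. Then every estimator satisfies $\mathbb P[\|\hS-\Sigma\|>\mu/3]\ge1/4$.
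\end{lemma}
\begin{proof}
Guess $\xi_v$ by comparing $(\hS\phi)_v$ with $\vartheta$. Each guess is wrong with probability at least $3/8$. Each wrong guess contributes at least $\mu^2/N$ to $\|(\hS-\Sigma)\phi\|_2^2$. So if $\|\hS-\Sigma\|\le\mu/3$, at most $N/9$ guesses are wrong. The probability in question is therefore at least $3/8-1/9>1/4$.
\end{proof}

\section{Proofs of Proposition \ref{prop:lp} and Theorem \ref{thm:two}}\label{app:ext}

\subsection{Proof of Proposition \ref{prop:lp}}

Write $\Sigma^*=J^{-1}+R$. By \eqref{eq:conc}, $\|\hS^n-\Sigma^*\|_\infty\le C\lambda$ with probability at least $1-p^{-3}$. We work on this event.

If $a_j$ is row $j$ of $\tilde J$, then $\hS^na_j$ is within $C\lambda$, entrywise, of $\Sigma^*Je_j=e_j+RJe_j$. This vector has at most $d^2+1$ nonzero entries, so $a_j$ is kept if $C_3$ is large. The coefficients $(J^{-1})_{ji}$ on these rows show that the program for node $i$ has value at most $K\lambda$.

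For any kept $a$, the vector $g=\Sigma^*a-\psi(a)$ has $\|g\|_\infty\le C\lambda$. Moreover, $Jg=a+JRa-J\psi(a)$ has at most $4d^3$ nonzero entries. Hence $\|g\|_1\le K\|Jg\|_1\le Cd^3\lambda$. Every column of $\Psi-\Sigma^*$ thus has $\ell_1$ norm at most $K\cdot Cd^3\lambda+2K\cdot K\lambda$. The projection onto symmetric matrices at most doubles this bound, and $\|\cdot\|\le\tn\cdot$. \qed

\subsection{Proof of Theorem \ref{thm:two}}

\paragraph{Part b).} With probability at least $1-p^{-3}$, soft thresholding at a level $C\lambda$ estimates each entry within $\min\{|\Sigma^*_{ij}|,2C\lambda\}$. By Lemma~\ref{lem:decay}, its error in $\tn\cdot$ is then at most $C(d^t\lambda+e^{-ct})$ for every integer $t\ge0$. Take $t=\lfloor\log(1/\lambda)/(2\log d)\rfloor$.

\paragraph{Part a): Construction.} Let $s=\lfloor(d-1)/4\rfloor\ge2$ and $\kappa=1/20$. Let $t\ge2$ be the least integer with $N:=s^t\ge C_4n$, where $C_4$ is a large constant. The nodes are triples consisting of a layer in $\{0,\dots,t\}$, a channel in $\{0,\dots,t\}$, and a word in $\{1,\dots,s\}^t$. There are $(t+1)^2N\le3N^2\le Cd^4n^2$ of them, and any further nodes are isolated.

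On functions of the word, let $P_l$ average over the $l$th letter. Let $O_l$ be the matrix, indexed by channels and words, that acts on channels $0$ and $l$ as
\[
\begin{pmatrix}P_l&I-P_l\\I-P_l&P_l\end{pmatrix}
\]
and as the identity on the other channels. It is symmetric, orthogonal and $2s$-sparse, and $\tn{O_l}\le3$. Only $O_l$ touches channel $l$, so the block of $O_1\cdots O_t$ from channel $0$ to channel $0$ is $P_1\cdots P_t=\one\one^T/N$.

Let $J_0$ have identity diagonal blocks and the block $-\kappa O_l$ between layers $l-1$ and $l$. Put $U_l=O_1\cdots O_l$ and $U_0=I$, so that $O_l=U_{l-1}^TU_l$. The $(l,l')$ block of $J_0^{-1}$ is then $g_{ll'}U_l^TU_{l'}$. Here $(g_{ll'})=(I-\kappa A_{\rm path})^{-1}$, and $A_{\rm path}$ is the adjacency matrix of the path on $\{0,\dots,t\}$. The Neumann series gives $1\le g_{00}\le10/9$, and $g:=g_{0t}$ satisfies $\kappa^t\le g\le1/90$.

Call the channel-$0$ nodes of layer $0$ \emph{inputs}, and those of layer $t$ \emph{outputs}. Let $\Pi$ be the coordinate projection onto the outputs, and let $\phi$ be the positive unit vector that is constant on them and zero elsewhere. For $\xi\in\{0,1\}^N$, let $E_\xi$ project onto the inputs $v$ with $\xi_v=1$. Define
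\[
A_\xi=(J_0-\kappa E_\xi-\kappa\Pi)^{-1},\qquad B_\xi=(J_0-\kappa E_\xi)^{-1},\qquad\Sigma_\xi=A_\xi+B_{\one-\xi}.
\]
Both precision matrices are $d$-sparse and within $7\kappa$ of $I$ in the norm $\tn\cdot$. Hence $\Sigma_\xi\in\cF_2$. We draw $\xi$ uniformly.

For an input $v$, put $z_v=J_0^{-1}e_v$. The formula for $J_0^{-1}$ gives $E_\xi z_v=g_{00}\xi_ve_v$ and $\Pi z_v=g\phi/\sqrt N$. Let $\theta=(1-\kappa g_{00})^{-1}\in[1+\kappa,2]$. Using $A_\xi=B_\xi+\kappa A_\xi\Pi B_\xi$, we obtain
\begin{equation}\label{eq:cols}
B_\xi e_v=\theta^{\xi_v}z_v,\qquad A_\xi e_v=\theta^{\xi_v}\Bigl(z_v+\frac{\kappa g}{\sqrt N}A_\xi\phi\Bigr).
\end{equation}

\paragraph{One bit cannot be detected.} Let $\xi'$ be obtained from $\xi$ by changing $\xi_v$ from $0$ to $1$. By the resolvent identity,
\[
\Sigma_{\xi'}-\Sigma_\xi=\kappa(A_{\xi'}e_v)(A_\xi e_v)^T-\kappa(B_{\one-\xi}e_v)(B_{\one-\xi'}e_v)^T .
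\]
By \eqref{eq:cols}, the terms $\kappa\theta z_vz_v^T$ cancel, and $\|\Sigma_{\xi'}-\Sigma_\xi\|_F\le C/\sqrt N$. The eigenvalues of both matrices lie in $[1,4]$. The Kullback--Leibler divergence between the laws of $n$ samples is therefore at most $Cn/N$. For large $C_4$, Pinsker's inequality and convexity give the total variation condition of Lemma~\ref{lem:decode}.

\paragraph{The bits can be read from $\Sigma_\xi$.} Put $a_\xi=\phi^TA_\xi\phi\in[1/2,2]$. By \eqref{eq:cols}, $(A_\xi\phi)_v=\theta^{\xi_v}g(1+\kappa a_\xi)/\sqrt N$, and so
\[
\frac{\sqrt N}{g}(\Sigma_\xi\phi)_v=1+\theta+\kappa\,\theta^{\xi_v}a_\xi .
\]
The same formula gives
\[
0\le a_\xi-a_0=\kappa\sum_{v:\,\xi_v=1}(A_\xi\phi)_v(A_0\phi)_v\le g^2\le\kappa/4 .
\]
Hence $\theta^{\xi_v}a_\xi\ge a_0+\kappa/2$ when $\xi_v=1$, and $\theta^{\xi_v}a_\xi\le a_0+\kappa/4$ when $\xi_v=0$. Lemma~\ref{lem:decode} applies with $\mu=\kappa^2g/8$. Since $g\ge\kappa^t$ and $t\le2+\log(C_4n)/\log s$, we have $\mu\ge c\,n^{-C/\log d}$. \qed

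\end{document}
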